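# Robust capacitated vehicle routing with coupled or fractional budgets: one deterministic subproblem per subset sum suffices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pessoa, Poss, Sadykov and Vanderbeck (2018) showed that a robust capacity constraint with one knapsack budget on each of $s$ disjoint regions, of sizes $n_1,\dots,n_s$, is a union of at most $\prod_k(n_k+1)$ deterministic capacity constraints. We strengthen this theorem. Let the relative deviations $\eta\in[0,1]^n$ satisfy $W\eta\in B$, where $W$ is any real matrix and $B$ is any closed convex set. We prove that one deterministic constraint per distinct subset sum of the columns of $W$ suffices. For unit weights, the bound $\prod_k(n_k+1)$ thus survives any convex coupling of the regional budgets, polyhedral or not. For fixed $s\ge3$ and large regions of equal size, it is then tight up to a factor $1-1/(2^{s-1}-1)-o(1)$. For unit weights and separate real budgets $1\le\Gamma_k\le n_k$, we construct a shortest list of deterministic constraints for every deviation vector. It has at most $\prod_k(\lceil(n_k-\lfloor\Gamma_k\rfloor)/2\rceil+1)$ members. Our lower bounds concern lists that are valid for every capacity. They also hold for a single capacity once customers with known demands are added.

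*Keywords:* robust optimization, vehicle routing, knapsack uncertainty, convex budgets, lower bounds

## 1. Introduction

In the Capacitated Vehicle Routing Problem (CVRP), identical vehicles based at one depot must serve a set of customers at minimum cost, and the load of each route may not exceed a capacity $C$. The best exact methods are branch-and-cut-and-price algorithms. Their pricing step relies on the load being a sum of known customer demands. This property is lost in the robust CVRP (Gounaris et al. 2013), where a route must remain feasible for every demand vector in an uncertainty set.

For structured uncertainty sets, additivity can be restored by a case distinction. Bertsimas and Sim (2003) reduced min-max binary problems with a cardinality budget $\Gamma$ to $n+1$ deterministic problems, one per candidate value of a dual multiplier. Goetzmann et al. (2011) and Álvarez-Miranda et al. (2013) carried the argument over to uncertain constraints. For integer $\Gamma$, Lee and Kwon (2014) lowered the count to $\lceil(n-\Gamma)/2\rceil+1$. Later work filters the candidate multipliers or bounds many of them at once (Büsing et al. 2023, Shao 2026).

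Several budgets can be treated in the same way. Poss (2018) considered polytopes defined by knapsack constraints, and Omer et al. (2024) considered arbitrary polytopes. Their lists have polynomial length when the number of constraints, other than bounds, is constant. Pessoa et al. (2018, Theorem 1) gave an explicit list of at most $\prod_k(n_k+1)$ deterministic constraints for knapsack budgets on disjoint regions, and used it to turn the robust CVRP into a heterogeneous VRP. Goerigk and Lendl (2021) proved hardness results when the number of regions is unbounded. Approximate reductions are given by Poss (2018) and Elbassioni (2019).

All of these exact reductions enumerate basic solutions of the dual of the adversarial linear program. This has two drawbacks. First, the resulting bounds grow with the number of inequalities that link the budgets, and the method does not apply to a curved link such as an ellipsoid. Second, the saving of Lee and Kwon comes from dual solutions not being unique, and it disappears when $\Gamma$ is fractional.

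We remove both drawbacks by indexing the deterministic problems by subset sums of the weights instead of dual solutions. Our contributions are the following.

1. For any weight matrix $W$ and any closed convex set $B$ of budget vectors, we write the robust constraint as an exact union of deterministic ones, at most one per subset sum of the columns of $W$ (Theorem 1). This bound does not depend on $B$. It is polynomial when $W$ has fixed rank and polynomially bounded integer entries. Our construction contains Theorem 1 of Pessoa et al. (2018) as a special case.
2. For separate knapsack budgets, we give a list that is never longer than the one in their theorem (Theorem 2). With unit weights and real budgets $1\le\Gamma_k\le n_k$, it has at most $\prod_k(\lceil(n_k-\lfloor\Gamma_k\rfloor)/2\rceil+1)$ members, and it is a shortest list for every deviation vector (Theorem 3).
3. We show that this saving of about $2^s$ is impossible in general once weights 1 and 2 are both allowed (Proposition 2).
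4. For unit weights and coupled budgets, we show that our bound $\prod_k(n_k+1)$ is tight up to a factor $1-1/(2^{s-1}-1)-o(1)$, for fixed $s\ge3$ and large regions of equal size (Theorem 4).

The lower bounds allow deterministic constraints with arbitrary coefficients. They apply to lists that work for every capacity, and to a single capacity after customers with known demands are added.

Some ingredients are borrowed. Bertsimas and Sim (2004) linearized a concave function at each attainable value of a linear form in order to treat axis-parallel ellipsoids. Our worst-case load is not a function of a few linear forms, and the role of Lemma 1 is to reduce it to one. That lemma exchanges two minimizations, as in the duality of Toland (1978). The lower bounds use pairwise incompatible points, in the manner of Chvátal and Hammer (1977) and Kaibel and Weltge (2015).

Section 2 introduces the uncertainty sets and states the decomposition results. Section 3 applies them to the CVRP, Section 4 presents the lower bounds, and Section 5 concludes. Proofs and two examples are collected in the appendix.

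## 2. Robust model

Let $V^0=\{1,\dots,n\}$ be the set of customers, with nominal demands $\bar d\in\mathbb R^n_+$ and deviations $\hat d\in\mathbb R^n_+$. We identify a set of customers with its incidence vector. We write $t^+=\max\{0,t\}$, and $y\vee z$ for the componentwise maximum.

### 2.1. Uncertainty sets

Let $W\in\mathbb R^{s\times n}$ have columns $w^1,\dots,w^n$, and let $B\subseteq\mathbb R^s$ be closed and convex. We assume only that $H=\{\eta\in[0,1]^n\mid W\eta\in B\}$ is nonempty, and define
$$\mathcal D^{conv}=\{d\mid d_i=\bar d_i+\eta_i\hat d_i,\ i\in V^0,\ \eta\in H\}.$$

Three special cases are built on a partition of $V^0$ into nonempty regions $V_1,\dots,V_s$, with $n_k=|V_k|$. Below, $e_k$ is the $k$th unit vector.

- $\mathcal D^{knap}$ has $w^i=w_ie_k$ with $w_i>0$ for $i\in V_k$, and $B=\{\beta\mid\beta\le b\}$ with $b\ge0$. This is the set of Pessoa et al. (2018).
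- $\mathcal D^{unit}$ is $\mathcal D^{knap}$ with all $w_i=1$ and real budgets $b_k=\Gamma_k$. For $s=1$ it is the set of Bertsimas and Sim (2003).
- $\mathcal D^{reg}$ has $w^i=e_k$ for $i\in V_k$ and an arbitrary $B$. For instance, $B$ may impose a budget on every union of regions, or an ellipsoidal constraint on the regional totals.

Weights that are equal within each region reduce to unit weights by scaling. For $\mathcal D^{unit}$ we assume $1\le\Gamma_k\le n_k$. This loses nothing: a budget above $n_k$ can be lowered to $n_k$, and a budget $\Gamma_k<1$ can be replaced by 1 after multiplying the deviations in $V_k$ by $\Gamma_k$.

The worst-case load of $y\in\{0,1\}^n$ is
$$F(y)=\bar d^\top y+f(y),\qquad f(y)=\max_{\eta\in H}\sum_{i=1}^n\hat d_i\eta_iy_i .$$
For a set $Y\subseteq\{0,1\}^n$ that describes the remaining constraints of the problem, the robust feasibility set is $Y^{rob}=\{y\in Y\mid F(y)\le C\}$.

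### 2.2. From the robust constraint to deterministic ones

For $\theta\in\mathbb R^s$, define the demands
$$d^\theta_i=\bar d_i+\big(\hat d_i-(\theta^\top w^i)^+\big)^+\ \in[\bar d_i,\bar d_i+\hat d_i].$$
For $\mathcal D^{knap}$, Theorem 1 of Pessoa et al. (2018) states that
$$Y^{rob}=\bigcup_{\theta\in\Theta_1\times\dots\times\Theta_s}\{y\in Y\mid (d^\theta)^\top y\le C-b^\top\theta\},\qquad\Theta_k=\{0\}\cup\{\hat d_i/w_i\mid i\in V_k\}.\tag{1}$$
We keep the form of these demands, but choose both $\theta$ and the reserved capacity differently.

Let $U=\{Wz\mid z\in\{0,1\}^n\}$ be the set of subset sums of the columns of $W$. For $u\in\operatorname{conv}(U)$, let
$$\psi(u)=\min\Big\{\sum_{i=1}^n\hat d_i\zeta_i^+\ \Big|\ \zeta\in[-1,1]^n,\ u-W\zeta\in B\Big\}.\tag{2}$$
One can read $\psi(u)$ as the least deviation that must be given up to move the budget usage $u$ into $B$. If $u=Wx$ with $x\in[0,1]^n$, then $\zeta=x-\eta$ is feasible for any $\eta\in H$, so the minimum exists. Convex combinations of feasible pairs $(u,\zeta)$ are feasible and the objective is convex, so $\psi$ is convex.

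Although $\psi$ does not depend on $y$, it determines every worst-case load. The next lemma is proved in Appendix A.1.

**Lemma 1.** *For every $y\in\{0,1\}^n$,*
$$f(y)=\min_{z\in\{0,1\}^n}\big\{\hat d^\top(y\vee z)-\psi(Wz)\big\}.$$

Only the values of $\psi$ on the finite set $U$ appear here. We therefore call a finite set $\mathcal L\subset\mathbb R^s\times\mathbb R$ a *cover* if
$$\psi(u)=\max_{(\theta,\alpha)\in\mathcal L}(\theta^\top u+\alpha)\qquad\text{for all }u\in U.\tag{3}$$
These affine functions may exceed $\psi$ between the points of $U$. To each pair we associate the *reserve*
$$\rho(\theta,\alpha)=-\alpha-\sum_{i=1}^n(\theta^\top w^i-\hat d_i)^+ .$$
Our main result and its corollary are proved in Appendix A.2.

**Theorem 1.** *Consider $\mathcal D^{conv}$. There is a cover with at most $|U|$ members. For every cover $\mathcal L$,*
$$F(y)=\min_{(\theta,\alpha)\in\mathcal L}\big\{(d^\theta)^\top y+\rho(\theta,\alpha)\big\}\qquad\text{for all }y\in\{0,1\}^n.\tag{4}$$
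*Consequently, for all $Y$ and $C$,*
$$Y^{rob}=\bigcup_{(\theta,\alpha)\in\mathcal L}\{y\in Y\mid(d^\theta)^\top y\le C-\rho(\theta,\alpha)\}.\tag{5}$$

**Corollary 1.** *For every closed convex $B$ with $H\neq\emptyset$, the union (5) can be chosen with at most*

1. *$\prod_k(n_k+1)$ members for $\mathcal D^{reg}$;*
2. *$(n\Delta+1)^{\operatorname{rank}W}$ members if $W$ has integer entries of absolute value at most $\Delta$.*

Some restriction on the weights is needed for a polynomial bound, as Example 2 in Appendix B shows.

When $B$ is curved, $\psi$ may take irrational values. For integer data, the decomposition can nevertheless be made rational without any error (Appendix A.3).

**Proposition 1.** *Let $\bar d$, $\hat d$, $W$ and $C$ be integer. Given $U$ and the numbers $\lfloor\psi(u)\rfloor$, $u\in U$, one can compute at most $|U|$ rational pairs $(\theta,\alpha)$ that satisfy (5), in time polynomial in $|U|$ and the encoding length of these data.*

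The cost of obtaining $\lfloor\psi(u)\rfloor$ depends on how $B$ is given. If $B$ is a rational polyhedron, then (2) is a linear program.

### 2.3. Reducing the size of the cover

For $\mathcal D^{knap}$, the problem separates by region. We have $U=U_1\times\dots\times U_s$, where $U_k$ is the set of subset sums of the weights in $V_k$. Negative entries of $\zeta$ are useless in (2), so $\psi(u)=\sum_k\psi_k(u_k)$, where
$$\psi_k(v)=\min_{\zeta\in[0,1]^{V_k}}\Big\{\sum_{i\in V_k}\hat d_i\zeta_i\ \Big|\ \sum_{i\in V_k}w_i\zeta_i\ge v-b_k\Big\}=\max_{t\in\Theta_k}\Big\{t(v-b_k)-\sum_{i\in V_k}(w_it-\hat d_i)^+\Big\}.\tag{6}$$
The second equality is linear programming duality. Covers of the functions $\psi_k$ combine into a cover of $\psi$: choose one line per region in all possible ways and add the intercepts. The lines in (6) give the reserve $b^\top\theta$, so that (5) becomes exactly (1).

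These lines are tangents to $\psi_k$. A cover may also use secants, and this is what shortens the list. Split $U_k$ into *runs* as follows. Starting from the smallest unassigned point, take the longest sequence of consecutive points of $U_k$ on which $\psi_k$ agrees with an affine function. Then repeat. Let $N_k$ be the number of runs. Each run is given the line through its points. If the last run is a single point, it is given the line through that point and the previous one. The next theorem is proved in Appendix A.4.

**Theorem 2.** *For $\mathcal D^{knap}$, these lines yield a cover with at most $\prod_kN_k$ members, and*
$$N_k\le\min\Big\{|\Theta_k|,\ \Big\lceil\tfrac12\,|\{v\in U_k\mid v>b_k\}|\Big\rceil+1\Big\}.$$
*In particular, for $\mathcal D^{unit}$,*
$$N_k\le\Big\lceil\frac{n_k-\lfloor\Gamma_k\rfloor}2\Big\rceil+1,\tag{7}$$
*with equality when the deviations in $V_k$ are positive and distinct.*

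For integer budgets, the upper bound (7) also follows by applying the result of Lee and Kwon (2014) to each region. For fractional budgets, it cannot in general be reached by selecting multipliers. To see this, take $s=1$, $\Gamma\notin\mathbb Z$ and $0<\hat d_1<\dots<\hat d_n$. For $S=\{1,\dots,v\}$, the function $\Gamma\theta+\sum_{i\in S}(\hat d_i-\theta)^+$ has a unique minimizer over $\theta\ge0$. This minimizer is $\hat d_{v-\lfloor\Gamma\rfloor}$ if $v>\Gamma$, and 0 otherwise. An identity of the form (4) with reserves $\Gamma\theta$ therefore needs $n-\lfloor\Gamma\rfloor+1$ multipliers. Example 1 in Appendix B illustrates the difference.

## 3. Set partitioning formulation

Let $R_0$ be the set of elementary routes. Route $r$ has cost $c_r$ and customer incidence vector $a^r$. For $\tau=(\theta,\alpha)$ in a cover $\mathcal L$, let
$$R^\tau=\{r\in R_0\mid(d^\theta)^\top a^r\le C-\rho(\theta,\alpha)\}.$$
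By (5), a route is robust feasible if and only if it lies in some $R^\tau$. Following Pessoa et al. (2018), the robust CVRP with $m$ vehicles is
$$\min\Big\{\sum_{\tau\in\mathcal L}\sum_{r\in R^\tau}c_r\lambda_{r\tau}\ \Big|\ \sum_{\tau\in\mathcal L}\sum_{r\in R^\tau}a^r\lambda_{r\tau}=\mathbf 1,\ \ \sum_{\tau\in\mathcal L}\sum_{r\in R^\tau}\lambda_{r\tau}=m,\ \ \lambda\text{ binary}\Big\}.$$

**Corollary 2.** *The robust CVRP under $\mathcal D^{conv}$ is a deterministic heterogeneous VRP with type-dependent demands, a global fleet size, and at most $|U|$ vehicle types. Under $\mathcal D^{knap}$, $\prod_kN_k$ types suffice.*

Each type has one capacity constraint with nonnegative demands, so its pricing subproblem is that of the deterministic CVRP. In the same way, (4) reduces the min-max problem $\min_{y\in Y}F(y)$ to $|\mathcal L|$ linear problems over $Y$.

## 4. Lower bounds

We say that an uncertainty set *requires $N$ subproblems* if both of the following hold.

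(i) On $\{0,1\}^n$, the function $F$ is not the minimum of fewer than $N$ affine functions.

(ii) One can add customers with known demands and choose $C$ so that, with $Y$ the set of all binary vectors, $Y^{rob}$ is not a union of fewer than $N$ sets of the form $\{y\in Y\mid a^\top y\le a_0\}$.

Property (i) concerns lists which, like (1) and (5), work for every capacity. Property (ii) also covers lists tailored to one capacity. The added customers have $\hat d_i=0$ and $w^i=0$. They change neither $U$ nor $\psi$, so our upper bounds are unaffected by them.

Two vectors $y,y'\in\{0,1\}^n$ *conflict* if there is a random binary vector $Z$ with
$$\mathbb E Z=\tfrac12(y+y')\qquad\text{and}\qquad\mathbb Ef(Z)>\tfrac12\big(f(y)+f(y')\big).$$
In particular, they conflict if moving one customer of $y\setminus y'$ from $y$ to $y'$ increases the sum of the two values of $f$. In that case, let $Z$ be uniform on the two resulting vectors.

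**Lemma 2.** *If there are $N$ pairwise conflicting vectors, then the uncertainty set requires $N$ subproblems.*

This lemma and the three results below are proved in Appendices A.5 to A.8.

### 4.1. Separate budgets

With unit weights, the list of Theorem 2 is optimal on every instance, including those with tied deviations.

**Theorem 3.** *For all $\bar d,\hat d\in\mathbb R^n_+$ and all real budgets $1\le\Gamma_k\le n_k$, the set $\mathcal D^{unit}$ requires $\prod_kN_k$ subproblems.*

Two different weights are enough to make the count in (1) asymptotically tight.

**Proposition 2.** *For all $n_1,\dots,n_s\ge7$, there is a set $\mathcal D^{knap}$ with weights in $\{1,2\}$ that requires $\prod_k(n_k-2\lceil\log_2n_k\rceil)$ subproblems.*

### 4.2. Coupled budgets

One might expect secants to save a factor of about $2^s$ for $\mathcal D^{reg}$ as well, or at least a factor $s+1$, since an affine function can interpolate $s+1$ points. In the worst case they save almost nothing.

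**Theorem 4.** *Fix $s\ge3$, and let $n_1=\dots=n_s=\nu$. There are polytopes $B$ and deviations such that, as $\nu\to\infty$, the set $\mathcal D^{reg}$ requires*
$$\Big(1-\frac1{2^{s-1}-1}-o(1)\Big)\prod_{k=1}^s(n_k+1)$$
*subproblems.*

## 5. Conclusion

The number of deterministic problems behind a robust capacity constraint is at most the number of subset sums of the weights, whatever convex conditions link the budgets. With unit weights, we determined the exact number for separate budgets. For coupled budgets and large equal regions, our bounds differ by a factor that tends to 1 exponentially fast in $s$.

The exact worst-case constant for a fixed number $s\ge2$ of coupled regions remains open. So does the problem of finding a shortest list for a given instance with unequal weights. We have not run computational experiments, and the effect of the new vehicle types on a branch-and-cut-and-price code remains to be measured.

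## Appendix A. Proofs

### Appendix A.1. Proof of Lemma 1

We first show that $f(y)$ is at most the minimum. Let $z\in\{0,1\}^n$ and $\eta\in H$. The vector $\zeta=z-\eta$ is feasible in (2) for $u=Wz$, and $\zeta_i^+=z_i(1-\eta_i)$. Hence
$$\hat d^\top(y\vee z)-\psi(Wz)\ \ge\ \sum_{i:z_i=1}\hat d_i\eta_i+\sum_{i:z_i=0}\hat d_iy_i\ \ge\ \sum_i\hat d_i\eta_iy_i .$$
Maximizing over $\eta\in H$ gives the claim.

For the reverse inequality, let $B'=B\cap W[-1,2]^n$, which is nonempty, compact and convex. Let $h(\theta)=\max_{\beta\in B'}\theta^\top\beta$. We use the minimax theorem for a continuous concave-convex function on two nonempty closed convex sets, one of which is bounded (Rockafellar 1970, Corollary 37.3.2). It gives
$$f(y)=\sup_{\eta\in[0,1]^n,\ \beta\in B'}\ \inf_{\theta\in\mathbb R^s}\Big\{\sum_i\hat d_iy_i\eta_i+\theta^\top(\beta-W\eta)\Big\}=\inf_{\theta\in\mathbb R^s}G(\theta),$$
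where $G(\theta)=h(\theta)+\sum_i(\hat d_iy_i-\theta^\top w^i)^+$. It remains to find, for each $\theta$, a binary vector $z$ with $G(\theta)\ge\hat d^\top(y\vee z)-\psi(Wz)$.

Write $t_i=\theta^\top w^i$. Set $z_i=1$ if $t_i>\hat d_i$, set $z_i=0$ if $t_i<0$, and set $z_i=y_i$ otherwise. Let
$$\chi_i=(t_i-\hat d_i)^++(-t_i)^+=\max_{\xi\in[-1,1]}\{t_i\xi-\hat d_i\xi^+\}.$$
Then
$$(\hat d_iy_i-t_i)^+=\hat d_i(y_i\vee z_i)-t_iz_i+\chi_i ,\tag{A.1}$$
because in the three cases both sides equal $0$, $\hat d_iy_i-t_i$ and $(\hat d_i-t_i)y_i$, respectively.

Let $\zeta$ be optimal in (2) for $u=Wz$. Then $W(z-\zeta)\in B'$, so $h(\theta)\ge\sum_it_i(z_i-\zeta_i)$. Also $\chi_i\ge t_i\zeta_i-\hat d_i\zeta_i^+$. Combining these two bounds with (A.1) gives
$$G(\theta)\ge\hat d^\top(y\vee z)-\sum_i\hat d_i\zeta_i^+=\hat d^\top(y\vee z)-\psi(Wz).\qquad\square$$

### Appendix A.2. Proof of Theorem 1 and Corollary 1

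Fix $u\in U$. Since $\psi$ is convex, the linear program
$$\min\Big\{\sum_{v\in U}\mu_v\psi(v)\ \Big|\ \sum_{v\in U}\mu_vv=u,\ \sum_{v\in U}\mu_v=1,\ \mu\ge0\Big\}$$
has value $\psi(u)$. An optimal dual solution $(\theta,\alpha)$ satisfies $\theta^\top v+\alpha\le\psi(v)$ for all $v\in U$, with equality at $v=u$. Taking one such pair for each $u$ gives a cover with at most $|U|$ members.

Now let $(\theta,\alpha)$ be any pair, and write $t_i=\theta^\top w^i$. For $y_i\in\{0,1\}$,
$$\min_{z_i\in\{0,1\}}\{\hat d_i(y_i\vee z_i)-t_iz_i\}=\min\{\hat d_iy_i,\ \hat d_i-t_i\}=(\hat d_i-t_i^+)^+y_i-(t_i-\hat d_i)^+ .$$
Indeed, the last two expressions both equal $\hat d_iy_i$ if $t_i<0$, $(\hat d_i-t_i)y_i$ if $0\le t_i\le\hat d_i$, and $\hat d_i-t_i$ if $t_i>\hat d_i$. Summing over $i$ yields
$$(d^\theta)^\top y+\rho(\theta,\alpha)=\min_{z\in\{0,1\}^n}\big\{\bar d^\top y+\hat d^\top(y\vee z)-\theta^\top Wz-\alpha\big\}.\tag{A.2}$$
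Minimize (A.2) over a cover and exchange the two minima. By (3) and Lemma 1, the result is $F(y)$. This proves (4), and (5) follows.

For $\mathcal D^{reg}$ we have $U=\prod_k\{0,\dots,n_k\}$. For integer $W$, the vector $Wz$ is determined by its entries in a maximal set of linearly independent rows. Each such entry is an integer in a fixed interval of length at most $n\Delta$. This proves Corollary 1. $\square$

### Appendix A.3. Proof of Proposition 1

For each $u\in U$, maximize $\varepsilon$ over $(\theta,\alpha,\varepsilon)$ subject to $\varepsilon\le1$ and
$$\theta^\top u+\alpha\ge\lfloor\psi(u)\rfloor,\qquad\theta^\top v+\alpha\le\lfloor\psi(v)\rfloor+1-\varepsilon\quad(v\in U).$$
The pair found for $u$ in Appendix A.2 shows that the optimum is positive. These linear programs have integer data, so rational optimal solutions can be found in polynomial time. Let $\mathcal L$ collect the resulting pairs.

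The number $T(y,z)=\bar d^\top y+\hat d^\top(y\vee z)-C$ is an integer. By Lemma 1, $F(y)\le C$ if and only if $T(y,z)\le\lfloor\psi(Wz)\rfloor$ for some $z$. By construction, this last inequality holds if and only if $T(y,z)\le\theta^\top Wz+\alpha$ for some pair in $\mathcal L$. Identity (A.2) now gives (5). $\square$

### Appendix A.4. Proof of Theorem 2

A secant of a convex function lies below the function outside the open interval between its two points. Each of our lines passes through two consecutive points of $U_k$, so it lies below $\psi_k$ on all of $U_k$. It touches $\psi_k$ on its run. The lines therefore cover $\psi_k$, and their combinations cover $\psi$.

Suppose that a line lies below $\psi_k$ on $U_k$ and touches it at $v<v'$. By convexity, it touches $\psi_k$ at every point of $U_k$ between them. Since runs are as long as possible, no such line touches the first points of two different runs. Every cover of $\psi_k$ thus has at least $N_k$ lines, and (6) gives $N_k\le|\Theta_k|$.

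The function $\psi_k$ vanishes for $v\le b_k$, so the first run contains all these points. Every run except possibly the last has at least two points. This gives the second bound, and (7) is the case $U_k=\{0,\dots,n_k\}$.

Finally, assume unit weights and number $V_k$ so that $0<\hat d_1<\dots<\hat d_{n_k}$. Put $\varphi(t)=\hat d_{\lceil t\rceil}$ for $t>0$ and $\varphi(t)=0$ otherwise. The greedy solution of (6) gives
$$\psi_k(v)-\psi_k(v-1)=\int_{v-1-\Gamma_k}^{v-\Gamma_k}\varphi(t)\,dt .$$
This increment is zero for $v\le\lfloor\Gamma_k\rfloor$. For larger $v$ it strictly exceeds the previous increment, because $\varphi(t)>\varphi(t-1)$ for $t>0$. As $\Gamma_k\ge1$, the first run is exactly $\{0,\dots,\lfloor\Gamma_k\rfloor\}$, and no later run has three points. Equality holds in (7). $\square$

### Appendix A.5. Proof of Lemma 2

The case $N=1$ is trivial, so let $y^1,\dots,y^N$ conflict pairwise with $N\ge2$. Since $F-f$ is linear, $f$ may be replaced by $F$ in the definition of a conflict.

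Suppose that an affine function $g\ge F$ equals $F$ at two conflicting vectors $y,y'$. Then $\mathbb EF(Z)\le g(\mathbb EZ)=\frac12(F(y)+F(y'))$, a contradiction. This proves (i).

For (ii), fix a witness $Z$ for each pair. Let $\gamma>0$ be the smallest of the gaps $\mathbb EF(Z)-\frac12(F(y^j)+F(y^l))$. Put
$$\varepsilon=\gamma/2,\qquad L=\max_{y\in\{0,1\}^n} F(y),\qquad C=2L+3\varepsilon .$$
For each $j$, create $q_j=\lfloor(C-F(y^j))/\varepsilon\rfloor$ new customers of known demand $\varepsilon$. Let $\tilde y^j$ consist of $y^j$ and its own $q_j$ new customers. Each $\tilde y^j$ is feasible.

Fix $j\ne l$ and let $Q=q_j+q_l$. Draw $Z$, and add to it
$$K=\lfloor(C-F(Z))/\varepsilon\rfloor+1$$
customers chosen uniformly among these $Q$ new ones. This is possible because $1\le K\le C/\varepsilon+1=2(C-L)/\varepsilon-2<Q$. The resulting set is always infeasible. Moreover,
$$\mathbb EK\le\frac{C-\mathbb EF(Z)}\varepsilon+1\le\frac{(q_j+1)+(q_l+1)}2-\frac\gamma\varepsilon+1=\frac Q2 .$$
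So all $Q$ customers are selected with the same probability, which is at most $1/2$. Add unselected ones at random to raise this probability to exactly $1/2$. The set stays infeasible.

Thus $\frac12(\tilde y^j+\tilde y^l)$ is a convex combination of infeasible binary vectors. A half-space containing $\tilde y^j$ and $\tilde y^l$ contains their midpoint, and hence one of those infeasible vectors. Each set of an exact union therefore contains at most one of $\tilde y^1,\dots,\tilde y^N$. $\square$

### Appendix A.6. Proof of Theorem 3

With separate budgets, $f$ is a sum of regional functions $f_k$. If two vectors conflict within one region, then they conflict: on the other regions, let $Z$ equal either vector with probability $1/2$. It therefore suffices to find $N_k$ pairwise conflicting subsets of each $V_k$, and to take all their combinations.

Number $V_k$ by nondecreasing deviation. In a set $S\subseteq V_k$, the worst case leaves out a total mass $(|S|-\Gamma_k)^+$, taken from the smallest deviations. If $S$ is nonempty, this mass is at most $|S|-1$, because $\Gamma_k\ge1$. Hence
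$$f_k(S)=\sum_{i\in S}\hat d_i-\psi_k(|S|)\qquad\text{whenever }S\supseteq\{1,\dots,|S|-1\}.\tag{A.3}$$

For the first point $v$ of each run, take $S_v=\{1,\dots,v\}$. Let $v<v'$ be two such points. The function $\psi_k$ is convex and is not affine on $\{v,\dots,v'\}$, so
$$\psi_k(v+1)-\psi_k(v)<\psi_k(v')-\psi_k(v'-1).$$
Move customer $v'$ from $S_{v'}$ to $S_v$. Formula (A.3) applies to all four sets involved. The sum of the two values of $f_k$ increases by
$$\psi_k(v)+\psi_k(v')-\psi_k(v+1)-\psi_k(v'-1)>0 .$$
The sets $S_v$ conflict pairwise, and Lemma 2 applies. $\square$

### Appendix A.7. Proof of Proposition 2

As in Appendix A.6, it suffices to treat one region. Let $\ell=\lceil\log_2n_k\rceil$ and $q=n_k-2\ell\ge1$. Take $2\ell$ light customers of weight 1 and deviation $D=q+1$. Take $q$ heavy customers $j=1,\dots,q$ of weight 2 and deviation $2j$. Set $b_k=\ell+1$.

Since $\binom{2\ell}\ell\ge2^\ell\ge q$, we can choose distinct $\ell$-subsets $T_1,\dots,T_q$ of the light customers. Light customers have the largest deviation per unit of weight, so $S_j=T_j\cup\{j\}$ has value $f_k(S_j)=\ell D+j$.

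For $j>j'$, move a customer of $T_j\setminus T_{j'}$ from $S_j$ to $S_{j'}$. The two values become $(\ell-1)D+2j$ and $(\ell+1)D$. Their sum has increased by $j-j'>0$. The $q$ sets conflict pairwise, and Lemma 2 applies. $\square$

### Appendix A.8. Proof of Theorem 4

Let $p=s-1\ge2$. We construct a piecewise linear convex function on $\mathbb R^p$ for which most integer points lie in the interiors of distinct linear pieces. We then use it to couple the last budget to the other $p$.

*Step 1: a convex function.* Define the $p\times p$ matrix $M$ by $(Mx)_k=2x_k-x_{k+1}$, with indices modulo $p$. Its determinant is $2^p-1$. Let $I=\mathbb Z^p\setminus M\mathbb Z^p$. Let $\pi$ be the piecewise linear function that interpolates $t^2$ at the integers. It is convex and has a kink at every integer. Define the convex function $\sigma$ by
$$\sigma(Mx)=\sum_{k=1}^p\big(\pi(x_k)+\pi(x_{k+1}-x_k)\big).$$

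**Claim.** *For distinct $u,u'\in I$ with midpoint $\bar u$, there is a random vector $\tilde u\in\mathbb Z^p$ with $\mathbb E\tilde u=\bar u$, $\|\tilde u-\bar u\|_\infty<2$ and $\mathbb E\sigma(\tilde u)<\frac12(\sigma(u)+\sigma(u'))$.*

*Proof.* Let $u=Mx\in I$. If some $x_k$ were an integer, then $x_{k+1}=2x_k-u_k$ would be one too. Going around the cycle would give $x\in\mathbb Z^p$, which is excluded. So no $x_k$ is an integer, and neither is any $x_{k+1}-x_k=x_k-u_k$. The last identity also gives
$$u_k=\lfloor x_k\rfloor-\lfloor x_{k+1}-x_k\rfloor .$$
Thus $u$ is determined by the integer parts of the $2p$ arguments of $\pi$. For $u'\ne u$ in $I$, one of these arguments therefore takes values at $u$ and $u'$ that are strictly separated by an integer. Hence $\sigma(\bar u)<\frac12(\sigma(u)+\sigma(u'))$.

Let $\bar x=M^{-1}\bar u$. We round it with a common threshold, as in the extension of Lovász (1983). Take $\omega$ uniform in $[0,1)$, put $X_k=\lfloor\bar x_k+\omega\rfloor$, and let $\tilde u=MX$. Then $\mathbb EX=\bar x$, so $\mathbb E\tilde u=\bar u$.

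The integers $X_k$ and $X_{k+1}-X_k$ are at distance less than 1 from their means $\bar x_k$ and $\bar x_{k+1}-\bar x_k$. Since $\pi$ is affine between consecutive integers, $\mathbb E\sigma(\tilde u)=\sigma(\bar u)$. Finally, $\tilde u_k=X_k-(X_{k+1}-X_k)$ is at distance less than 2 from $\bar u_k$. $\square$

*Step 2: the instance.* Choose $\delta>0$ so small that $\delta\sigma$ is $\frac1{2\nu}$-Lipschitz on $[0,\nu]^p$ for the $\ell_1$ norm. Put $\varepsilon=1/(2p\nu)$ and $g(\beta)=\varepsilon(\|\beta\|_1+\delta\sigma(\beta))$. For $\beta\le\beta'$ in $[0,\nu]^p$,
$$\varepsilon\Big(1-\frac1{2\nu}\Big)\|\beta'-\beta\|_1\le g(\beta')-g(\beta)\le\varepsilon\Big(1+\frac1{2\nu}\Big)\|\beta'-\beta\|_1 .\tag{A.4}$$
On this box, $g$ is convex, piecewise linear and nondecreasing, with $g(0)=0$ and $g\le1$. Therefore
$$B=\{(\beta,\beta_s)\in[0,\nu]^p\times\mathbb R_+\mid\beta_s+g(\beta)\le1\}$$
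is a polytope that is closed downwards within $\mathbb R^s_+$. Give deviation $\nu$ to all customers of $V_1,\dots,V_p$. Number the customers of $V_s$ from 1 to $\nu$, and give deviation $j$ to customer $j$.

Suppose that $y$ contains $u_k$ customers of $V_k$ for each $k\le p$, and only customer $j$ of $V_s$. Since $B$ is closed downwards, we may take $\eta_i=0$ outside $y$. Then
$$f(y)=\max_{0\le\beta\le u}\big\{\nu\|\beta\|_1+j(1-g(\beta))\big\}=\nu\|u\|_1+j(1-g(u)),\tag{A.5}$$
because the objective is nondecreasing in $\beta$ by (A.4).

*Step 3: the vectors.* Let $\ell=\lceil s\log_2(\nu+1)\rceil$, and take $\nu$ large enough that $\nu>4\ell$. Consider all pairs
$$(u,j)\quad\text{with}\quad u\in I\cap[2\ell,\nu-2\ell]^p,\quad j\in\{1,\dots,\nu\}.$$
The lattice $M\mathbb Z^p$ has index $2^p-1$ in $\mathbb Z^p$, and $\ell=o(\nu)$. So the number of pairs is $\big(1-\frac1{2^p-1}-o(1)\big)(\nu+1)^s$. It is at most $2^\ell$, so we can label the pairs with distinct binary words of length $\ell$.

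For each pair, define a vector as follows. In $V_s$, select only customer $j$. In each $V_k$ with $k\le p$, select among the first $4\ell$ customers according to two copies of the label followed by two copies of its complement. This selects exactly $2\ell$ customers. Then select any $u_k-2\ell$ of the remaining $\nu-4\ell$ customers.

Let $y$ and $y'$ be the vectors of distinct pairs $(u,j)$ and $(u',j')$. In every region $V_k$ with $k\le p$, each of them contains at least two customers that the other does not. We show that they conflict.

*Step 4: the case $j\ne j'$.* Say $j>j'$. Move a customer of $V_1$ that lies in $y\setminus y'$ from $y$ to $y'$. By (A.5) and (A.4), the sum of the two values of $f$ increases by
$$j\big(g(u)-g(u-e_1)\big)-j'\big(g(u'+e_1)-g(u')\big)\ \ge\ \varepsilon\Big(j-j'-\frac{j+j'}{2\nu}\Big)>0 .$$

*Step 5: the case $j=j'$.* Then $u\ne u'$. Draw $\tilde u$ as in the Claim. For $k\le p$, let $P_k$ be the intersection and $Q_k$ the symmetric difference of $y$ and $y'$ within $V_k$. We have $\bar u_k=|P_k|+|Q_k|/2$ and $|Q_k|\ge4$. Hence $0\le\tilde u_k-|P_k|\le|Q_k|$.

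Let $Z$ consist of customer $j$, all the sets $P_k$, and a uniformly random subset of each $Q_k$ of size $\tilde u_k-|P_k|$. Each customer of $Q_k$ is selected with probability $1/2$, so $\mathbb EZ=\frac12(y+y')$. By (A.5) and the Claim,
$$\mathbb Ef(Z)-\tfrac12\big(f(y)+f(y')\big)=j\varepsilon\delta\Big(\tfrac12\big(\sigma(u)+\sigma(u')\big)-\mathbb E\sigma(\tilde u)\Big)>0 .$$

All the vectors of Step 3 thus conflict pairwise, and Lemma 2 completes the proof. $\square$

## Appendix B. Two examples

The first example shows how secants shorten the list for a fractional budget.

**Example 1.** Take $\mathcal D^{unit}$ with $s=1$, $\Gamma=1.5$ and $\hat d=(2,4,6,8,10)$. The values of $\psi$ at $0,\dots,5$ are $0,0,1,4,9,16$. The runs are $\{0,1\}$, $\{2,3\}$ and $\{4,5\}$, with lines $0$, $3u-5$ and $7u-19$. Theorem 1 gives
$$f(y)=\min\{\hat d^\top y,\ \ 4+y_2+3y_3+5y_4+7y_5,\ \ 10+y_4+3y_5\}.$$
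The slopes 3 and 7 are not deviations of any customer. The reserves 4 and 10 are smaller than the corresponding values $\Gamma\theta=4.5$ and $10.5$. Formula (1) has six members on this instance, and five of them are needed to represent $f$.

The second example shows that, with large weights and a curved $B$, exponentially many subproblems can be necessary even for $s=2$.

**Example 2.** For each $h=0,\dots,\ell-1$, take two customers with column $2^he_1$ and deviation $2^h$. Add a last customer with column $e_2$ and deviation 1. Let $K=2^{\ell+1}$ and $B=\{\beta\in\mathbb R^2_+\mid\beta_2+(\beta_1/K)^2\le1\}$. A set consisting of the last customer and others of total weight $v$ has value $f=v+1-(v/K)^2$.

For each integer $0\le t<2^\ell$, let $y^t$ contain the last customer and both copies of each binary digit of $t$ that equals 1. It has $v=2t$. For $t\ne t'$, exchanging the second copies between $y^t$ and $y^{t'}$ produces two vectors with $v=t+t'$. By strict concavity, $y^t$ and $y^{t'}$ conflict. This instance has $2\ell+1$ customers and requires $2^\ell$ subproblems, which is more than $|U|/4$.
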